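\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm, right=3cm, bottom=3cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{The strongest norm for stability of the LSI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The deficit in the Gaussian logarithmic Sobolev inequality is shown to control the squared $W^{1,p}$ distance to the optimizers for every $1\le p<2$, with no moment assumption and with a dimension-free constant of the exact order $2-p$. The strongest norm in which stability holds is identified, among those that are locally bounded on the optimizers and control the $L^1$ norm modulo constants. The stable Orlicz norms of at most polynomial growth are characterized; some are strictly stronger than the $L^2$ norm.
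\end{abstract}
\maketitle

\section{Introduction}

Let $d\mu=e^{-\pi|x|^2}dx$ on $\R^n$, $\|\cdot\|_p=\|\cdot\|_{L^p(\mu)}$, and $\Ent(f)=\int f\ln (f/\int f\,d\mu)\,d\mu$. All functions are real-valued. The logarithmic Sobolev inequality (LSI) says that
$$
\delta_*(u):=\frac1\pi\int|\nabla u|^2d\mu-\Ent(u^2)\ge0,\qquad u\in H^1(\mu),
$$
and its optimizers \cite{Ca} form the set
$$
\M=\{cg_b:\ c\in\R,\ b\in\R^n\},\qquad g_b(x)=e^{\pi b\cdot x-\pi|b|^2/2}.
$$
Dolbeault, Esteban, Figalli, Frank, and Loss \cite[Corollary 1.2]{DEFFL} proved that the best constants $\kappa_n$ in
\begin{equation}\label{L2}
\pi\delta_*(u)\ge\kappa_n\inf_{g\in\M}\|u-g\|_2^2,\qquad u\in H^1(\mu),
\end{equation}
satisfy $\inf_n\kappa_n>0$. Since $\|g_b\|_2=1$ and $g_b\rightharpoonup0$ as $|b|\to\infty$, the infimum in \eqref{L2} is attained. We write $g_u$ for any minimizer.

Brigati, Dolbeault, and Simonov \cite{BDS1} asked whether a stronger distance can be used in \eqref{L2}. Indrei \cite{I1} showed that $H^1(\mu)$ stability is false in general, and that a fourth moment bound restores it with the rate $\delta_*^{1/4}$. This leaves open how much more than $L^2$ is controlled when nothing is assumed about $u$. We answer this question. In particular, the failure in $H^1$ turns out to be an endpoint phenomenon: the gradient is always controlled in $L^p$ for $p<2$, and even in $L^2/\log L$, with the optimal rate $\delta_*^{1/2}$.

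For a seminorm $X:H^1(\mu)\to[0,\infty]$, set $d_X(u)=\inf_{g\in\M}X(u-g)$. Call $X$ \emph{stable} if
$$
\|u_k\|_2=1,\quad \delta_*(u_k)\to0\quad\Longrightarrow\quad d_X(u_k)\to0.
$$
Call $X$ \emph{admissible} if, for every $R>0$ and some $c>0$,
\begin{equation}\label{adm}
\sup_{|b|\le R}X(g_b)<\infty,\qquad X(u)\ge c\,\Big\|u-\int u\,d\mu\Big\|_1\quad\text{for all }u\in H^1(\mu).
\end{equation}
For instance, $\|u\|_p$ and $\|\nabla u\|_p$ are admissible for $1\le p<\infty$, the latter by the Gaussian $L^1$ Poincar\'e inequality. Finally, define
$$
N(u):=\big(\delta_*(u)+2\|u\|_2^2\big)^{1/2}.
$$
Throughout, $C$ denotes a universal constant, in particular one independent of $n$.

\begin{theorem}\label{norm}
\noindent 1. $N$ is a norm on $H^1(\mu)$, and for every $u\in H^1(\mu)$,
\begin{equation}\label{Nstab}
N(u-g_u)^2\le\Big(1+\frac{4\pi}{\kappa_n}\Big)\delta_*(u).
\end{equation}
If $\|u_k\|_2=1$, then $\delta_*(u_k)\to0$ if and only if $d_N(u_k)\to0$.

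\medskip
\noindent 2. For an admissible seminorm $X$, the following are equivalent:
\begin{itemize}
\item[(i)] $X$ is stable;
\item[(ii)] $d_X(u)^2\le K\delta_*(u)$ for some $K<\infty$ and all $u\in H^1(\mu)$;
\item[(iii)] $X\le K'N$ for some $K'<\infty$.
\end{itemize}

\medskip
\noindent 3. The rate in {\rm(ii)} is optimal for every admissible $X$: there are $c>0$ and $u_k$ with $\|u_k\|_2=1$, $0<\delta_*(u_k)\to0$, and $d_X(u_k)^2\ge c\,\delta_*(u_k)$.
\end{theorem}

Thus $N$ is the strongest admissible stable norm. It plays the role that the $\dot H^1$ norm plays in the Bianchi--Egnell inequality \cite{BE}. Moreover, there are no intermediate rates: an admissible seminorm either satisfies the quadratic estimate or has no modulus of stability at all. The next two theorems determine what $N$ controls in the classical scales.

\begin{theorem}\label{W1p}
\noindent 1. For all $n\ge1$, $1\le p<2$, and $u\in H^1(\mu)$,
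$$
\|\nabla(u-g_u)\|_p^2\le\frac{C}{2-p}\,\delta_*(u).
$$

\noindent 2. Let $\kappa_{n,p}$ be the best constant in
$$
\pi\delta_*(u)\ge\kappa_{n,p}\inf_{g\in\M}\|\nabla(u-g)\|_p^2,\qquad u\in H^1(\mu).
$$
Then, for every $n\ge1$,
$$
\lim_{p\to2^-}\frac{\kappa_{n,p}}{2-p}=\frac{e}{2\pi}\,\kappa_n.
$$
\end{theorem}

So \eqref{L2}, together with its best constant, is the limit as $p\to2$ of a family of gradient estimates.

A Young function is a convex $A:[0,\infty)\to[0,\infty)$ with $A(0)=0$ and $A\not\equiv0$. Its Orlicz norm is $\|f\|_{L^A}=\inf\{\lambda>0:\int A(|f|/\lambda)d\mu\le1\}$. We write $\nabla^0u=u$ and $\nabla^1u=\nabla u$.

\begin{theorem}\label{orlicz}
Let $m\in\{0,1\}$.

\medskip
\noindent 1. Let $A$ be a Young function of at most polynomial growth. The seminorm $\|\nabla^mu\|_{L^A}$ is stable if and only if
\begin{equation}\label{cond}
\sup_{R\ge1}\ R^{2m}\int_R^{R+1}A\big(e^{\pi y^2/2}\big)e^{-\pi y^2}dy<\infty.
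\end{equation}
In this case $\|\nabla^m(u-g_u)\|_{L^A}^2\le C_A\delta_*(u)$ for all $u\in H^1(\mu)$, where $C_A$ depends only on $A$.

\medskip
\noindent 2. For $m=0$, there is such an $A$ which satisfies \eqref{cond} and $L^A(\mu)\subsetneq L^2(\mu)$.

\medskip
\noindent 3. For all $u\in H^1(\mu)$ and all Borel sets $E$ with $\mu(E)>0$,
\begin{equation}\label{sets}
\int_E|\nabla^m(u-g_u)|\,d\mu\le C\,\delta_*(u)^{\frac12}\,\mu(E)^{\frac12}\Big(\ln\frac{e}{\mu(E)}\Big)^{\frac{2m-1}{4}}.
\end{equation}
The exponent $\frac{2m-1}4$ cannot be lowered in any dimension, even with another choice of the optimizer $g_u$.
\end{theorem}

If $A(t)=t^2(\ln t)^\sigma$ for large $t$, then \eqref{cond} with $m=1$ holds exactly when $\sigma\le-1$. In this scale, $H^1$ stability fails by precisely one logarithm. For $m=0$, \eqref{sets} improves on the Cauchy--Schwarz consequence of \eqref{L2} by the factor $(\ln\frac e{\mu(E)})^{-1/4}$.

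Both theorems rest on the following lemma, which makes $N$ concrete.

\begin{lemma}\label{key}
Let $r\in H^1(\mu)$, $r\ne0$.

\medskip
\noindent 1. Let $Q$ run over the cubes $z+[0,1)^n$, $z\in\mathbb Z^n$, and set
$$
U=re^{-\pi|x|^2/2},\qquad a_Q=\int_Qr^2d\mu,\qquad S(r)=\sum_Qa_Q\ln\frac{\|r\|_2^2}{a_Q}.
$$
Then
\begin{equation}\label{cubes}
\frac19\int|\nabla U|^2dx+S(r)\le\delta_*(r)+n\|r\|_2^2\le\frac1\pi\int|\nabla U|^2dx+S(r).
\end{equation}

\noindent 2. With $\ln_+=\max(\ln,0)$, in every dimension,
\begin{equation}\label{eik}
\bigg\|\,|\nabla r|-|r|\sqrt{\pi\ln_+\frac{r^2}{\|r\|_2^2}}\,\bigg\|_2\le8N(r).
\end{equation}
\end{lemma}

By \eqref{cubes}, in a fixed dimension $N(r)^2$ is comparable to the Euclidean Dirichlet energy of $U$ plus the Shannon entropy of the masses $a_Q$. In \eqref{eik}, neither of the two terms on the left is controlled by $N(r)$ in $L^2$, but their difference is.

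As far as we know, the earlier bounds for Gaussian Sobolev distances to $\M$ in terms of the deficit all restrict the measure $u^2d\mu$. The hypotheses include Hessian bounds \cite{IM}, a Poincar\'e inequality \cite{FIL}, a second moment at most that of $\mu$ \cite{BGRS}, a fourth moment bound \cite{I1}, and a square-exponential moment bound \cite{BDS2}; see the survey \cite{BDS3}. The one-dimensional $W^{1,1}$ estimate of \cite{I2} assumes a second moment bound and concerns the density $u^2$, so it is a different statement from Theorem \ref{W1p}.

Counterexamples built from a small mass placed far away appear in \cite{K,ELS,I1}. Because stability fails in $H^1(\mu)$ and in $L^q(\mu)$ for $q>2$, the norm in \eqref{L2} is described as optimal in \cite{DEFFL}; see also \cite{DS}. Both failures follow from Theorem \ref{norm}, since
$$
N(g_b)=\sqrt2,\qquad\|\nabla g_b\|_2=\pi|b|,\qquad\|g_b\|_q=e^{\pi(q-2)|b|^2/4}.
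$$
Theorem \ref{orlicz} shows, however, that $L^2$ is not optimal even among Orlicz spaces. Dovetta and Serra \cite{DS} recently proved that $\kappa_n$ is attained and that $\kappa_n<2\pi\ln2$, so the limit in Theorem \ref{W1p} is less than $e\ln2$. The Euclidean energy in \eqref{cubes} appears in their analysis near $\M$, and in the work of Wei and Wu \cite{WW} on almost critical points.

We use \eqref{L2} as an input, and we neither reprove it nor compute $\kappa_n$. The second derivative computation behind Theorem \ref{norm} is the one used to prove Rothaus's lemma \cite{Ro}, \cite[Lemma 5.1.4]{BGL}. There it is carried out along lines through a constant function; along arbitrary lines it yields the triangle inequality for $N$. The reduction to one dimension by Gaussian rearrangement is due to Ehrhard \cite{Eh}, and Cianchi and Pick \cite{CP} used it to find optimal norms in Gaussian Sobolev embeddings.

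\section{Proofs}

We recall some standard facts. If $u\in H^1(\mu)$ and $U=ue^{-\pi|x|^2/2}$, then $U\in H^1(\R^n)$, $|x|U\in L^2(\R^n)$, and integration by parts gives
\begin{equation}\label{eucl}
\delta_*(u)+n\|u\|_2^2=\frac1\pi\int|\nabla U|^2dx-\int U^2\ln\frac{U^2}{\|u\|_2^2}\,dx,
\end{equation}
where the integrals converge absolutely. The map $T_bu(x)=g_b(x)u(x-b)$ translates $U$ by $b$. Hence it preserves $H^1(\mu)$, $\|\cdot\|_2$, $\delta_*$, and $\M$, and $T_b1=g_b$.

On a unit cube $Q$, the LSI for an interval \cite[Section 5.7]{BGL} and tensorization give
\begin{equation}\label{cubeLSI}
0\le\int_QU^2\ln\frac{U^2}{\int_QU^2dx}\,dx\le\frac2{\pi^2}\int_Q|\nabla U|^2dx.
\end{equation}

Let $\mu_1$ be the measure $\mu$ for $n=1$. Let $f^\#:\R\to[0,\infty)$ be the nondecreasing function whose distribution under $\mu_1$ is that of $|f|$ under $\mu$. The Gaussian P\'olya--Szeg\H{o} inequality \cite{Eh,CP} states that if $f\in W^{1,q}(\mu)$, $1\le q<\infty$, then $f^\#$ is locally absolutely continuous and
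\begin{equation}\label{PS}
\int|(f^\#)'|^qd\mu_1\le\int|\nabla f|^qd\mu.
\end{equation}
We also set $\Lambda(s)=s\sqrt{\pi\ln_+s^2}$ for $s\ge0$.

\begin{proof}[Proof of Lemma \ref{key}]
\noindent 1. We have
$$
-\int U^2\ln\frac{U^2}{\|r\|_2^2}\,dx=S(r)-\sum_Q\int_QU^2\ln\frac{U^2}{a_Q}\,dx.
$$
Insert this in \eqref{eucl}, and use \eqref{cubeLSI} and $\frac1\pi-\frac2{\pi^2}>\frac19$.

\medskip
\noindent 2. Let $v=r^\#$ and $V=ve^{-\pi x^2/2}$. Rearrangement preserves the $L^2$ norm and the entropy, so $0\le\delta_*(v)\le\delta_*(r)$ by \eqref{PS}. Part 1 with $n=1$ yields
\begin{equation}\label{V}
\int V'^2dx\le9N(r)^2,\qquad\sup V^2\le\int|VV'|\,dx\le3N(r)^2.
\end{equation}
These bounds hold for every $r$. For the rest of the proof we may assume $\|r\|_2=1$, by homogeneity. Then \eqref{eucl} gives $-\int V^2\ln V^2dx\le\delta_*(v)+1\le N(r)^2$. Since $\ln_+V^2\le\sup V^2$,
\begin{equation}\label{VlogV}
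\int V^2|\ln V^2|\,dx=-\int V^2\ln V^2dx+2\int V^2\ln_+V^2dx\le7N(r)^2.
\end{equation}

We compare both $v'e^{-\pi x^2/2}=V'+\pi xV$ and $\Lambda(v)e^{-\pi x^2/2}$ with $\pi|x|V$. First, for a.e.\ $x$,
$$
\big|V'+\pi xV-\pi|x|V\big|\le|V'|.
$$
For $x\ge0$ this is an equality. For $x<0$ it holds because $v'\ge0$ means $0\le\pi|x|V\le V'$. Second, $\ln v^2=\pi x^2+\ln V^2$, so
$$
\big|\Lambda(v)e^{-\pi x^2/2}-\pi|x|V\big|=\sqrt\pi\,V\Big|\sqrt{(\pi x^2+\ln V^2)_+}-\sqrt{\pi x^2}\Big|\le\sqrt\pi\,V|\ln V^2|^{1/2}.
$$
By \eqref{V} and \eqref{VlogV},
\begin{equation}\label{oned}
\|v'-\Lambda(v)\|_{L^2(\mu_1)}\le(3+\sqrt{7\pi})N(r).
\end{equation}

To return to $\R^n$, let $\Psi(s)=\int_0^s\Lambda$. The LSI gives $\Lambda(|r|)\in L^2(\mu)$, hence $\Psi(|r|)\in W^{1,1}(\mu)$. The rearrangement of $\Psi(|r|)$ is $\Psi(v)$, so \eqref{PS} with $q=1$ reads
$$
\int\Lambda(v)v'\,d\mu_1\le\int\Lambda(|r|)|\nabla r|\,d\mu.
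$$
Also $\|\Lambda(|r|)\|_2=\|\Lambda(v)\|_{L^2(\mu_1)}$. Expanding the squares, we obtain
\begin{align*}
\big\||\nabla r|-\Lambda(|r|)\big\|_2^2&\le\|\nabla r\|_2^2-\|v'\|_{L^2(\mu_1)}^2+\|v'-\Lambda(v)\|_{L^2(\mu_1)}^2\\
&=\pi\big(\delta_*(r)-\delta_*(v)\big)+\|v'-\Lambda(v)\|_{L^2(\mu_1)}^2.
\end{align*}
By \eqref{oned}, this is at most $\big(\pi+(3+\sqrt{7\pi})^2\big)N(r)^2\le64N(r)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{norm}]
\noindent 1. Let $u,h$ be bounded Lipschitz functions and $\varepsilon>0$. Set
$$
w_t=(u+th)^2+\varepsilon,\qquad F(t)=\Ent(w_t).
$$
With dots denoting derivatives in $t$, we have $F'(t)=\int\dot w_t\ln(w_t/\int w_td\mu)\,d\mu$ and
$$
F''(t)=\int\ddot w_t\ln\frac{w_t}{\int w_td\mu}\,d\mu+\int\frac{\dot w_t^2}{w_t}\,d\mu-\frac{(\int\dot w_td\mu)^2}{\int w_td\mu}.
$$
Here $\ddot w_t=2h^2$ and $\dot w_t^2\le4h^2w_t$. Jensen's inequality gives $\int h^2\ln(w_t/\int w_td\mu)\,d\mu\le\Ent(h^2)$. Together with the LSI, this shows
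\begin{equation}\label{second}
F''(t)\le2\Ent(h^2)+4\|h\|_2^2\le\frac2\pi\|\nabla h\|_2^2+4\|h\|_2^2.
\end{equation}
The right side is the second derivative of $\frac1\pi\|\nabla(u+th)\|_2^2+2\|u+th\|_2^2$. Letting $\varepsilon\to0$, we see that $t\mapsto N(u+th)^2$ is convex.

Bounded Lipschitz functions are dense in $H^1(\mu)$. The map $u\mapsto\Ent(u^2)$ is continuous on $H^1(\mu)$, since this space embeds continuously in $L^2\log L$ by the LSI. Hence $N^2$ is convex on $H^1(\mu)$. As $N(\lambda u)=|\lambda|N(u)$ and $N\ge\sqrt2\|\cdot\|_2$, it follows that $N$ is a norm.

If $u$ is a constant $c$, then $F(0)=F'(0)=0$. The first inequality in \eqref{second} and the same approximation then give Rothaus's lemma,
$$
\Ent\big((c+h)^2\big)\le\Ent(h^2)+2\|h\|_2^2,\qquad h\in H^1(\mu).
$$
Equivalently, $\delta_*(h)\le\delta_*(c+h)+2\|h\|_2^2$. Given $u\in H^1(\mu)$ and $g=cg_b$, take $h=T_{-b}(u-g)$ to get
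\begin{equation}\label{roth}
N(u-g)^2\le\delta_*(u)+4\|u-g\|_2^2\qquad\text{for every }g\in\M.
\end{equation}
The choice $g=g_u$ and \eqref{L2} prove \eqref{Nstab}.

Conversely, suppose that $\|u_k\|_2\to1$ and $N(u_k-G_k)\to0$ with $G_k\in\M$. Then
$$
N(u_k)\le N(G_k)+o(1)=\sqrt2\|G_k\|_2+o(1)=\sqrt2+o(1),
$$
so $\delta_*(u_k)\to0$.

\medskip
\noindent 2. By \eqref{Nstab}, (iii) implies (ii), and (ii) clearly implies (i). For the remaining implication we need the following fact, in which $\lambda_k\in\R$:
\begin{equation}\label{param}
c_kg_{b_k}+\lambda_k\to g_{e_1}\ \text{in }L^1(\mu)\quad\Longrightarrow\quad b_k\to e_1,\quad c_k\to1.
\end{equation}
To see this, put $G_k=c_kg_{b_k}$ and fix $\psi\in C_c^\infty$ with $\int\psi g_{e_1}dx=1$. Derivatives converge in the sense of distributions, so
$$
\int\psi\,\partial_1G_k\,dx\to\pi,\qquad\pi b_k\int\psi\,\partial_1G_k\,dx=\int\psi\,\nabla\partial_1G_k\,dx\to\pi^2e_1.
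$$
Thus $b_k\to e_1$, and then the first limit gives $c_k\to1$.

Assume that (i) holds and (iii) fails. By homogeneity there are $h_k$ with $N(h_k)\to0$ and $X(h_k)\ge k$. Let $u_k=g_{e_1}+h_k$. Then $\|u_k\|_2\to1$, and $\delta_*(u_k)\to0$ by the last step of part 1. Applying (i) to $u_k/\|u_k\|_2$, we find $G_k=c_kg_{b_k}$ with $X(u_k-G_k)\to0$. Since $h_k\to0$ in $L^2(\mu)$, the second condition in \eqref{adm} allows us to apply \eqref{param}. Hence $(c_k,b_k)$ is bounded, and by the first condition in \eqref{adm},
$$
k\le X(h_k)\le X(u_k-G_k)+X(G_k)+X(g_{e_1})=O(1).
$$
This is a contradiction.

\medskip
\noindent 3. Fix $0\ne h\in C_c^\infty$ and let $u_\varepsilon=g_{e_1}+\varepsilon h$. Near $\varepsilon=0$ the function $\delta_*(u_\varepsilon)$ is smooth and nonnegative, and it vanishes only at $0$. Therefore $0<\delta_*(u_\varepsilon)=O(\varepsilon^2)$ for small $\varepsilon>0$. It suffices to show that $\liminf_{\varepsilon\to0^+}d_X(u_\varepsilon)/\varepsilon>0$ and then normalize.

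If this fails, \eqref{adm} provides $\varepsilon_k\to0^+$ and $c_k,b_k,\lambda_k$ such that
$$
w_k:=\frac{c_kg_{b_k}+\lambda_k-g_{e_1}}{\varepsilon_k}\to h\quad\text{in }L^1(\mu).
$$
By \eqref{param}, $b_k\to e_1$. Now $\partial_1(\partial_1-\pi)(\partial_1-\pi b_k\cdot e_1)w_k=0$, and in the limit $\partial_1(\partial_1-\pi)^2h=0$. This ordinary differential equation in $x_1$ has no nonzero compactly supported solution, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{W1p}]
\noindent 1. If $\|r\|_2=1$, then writing $t=\ln r^2$ on the set $\{|r|>1\}$ gives
$$
\int\Lambda(|r|)^pd\mu\le\sup_{t\ge0}\Big((\pi t)^{p/2}e^{-(2-p)t/2}\Big)\int r^2d\mu=\Big(\frac{\pi p}{e(2-p)}\Big)^{p/2}.
$$
By \eqref{eik}, the bound $\|\cdot\|_p\le\|\cdot\|_2$, and homogeneity,
\begin{equation}\label{embed}
\|\nabla r\|_p\le\sqrt{\frac{\pi p}{e(2-p)}}\,\|r\|_2+8N(r),\qquad r\in H^1(\mu).
\end{equation}
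For $r=u-g_u$, \eqref{L2} and \eqref{Nstab} yield
\begin{equation}\label{explicit}
\|\nabla(u-g_u)\|_p\le\bigg(\sqrt{\frac{\pi p}{e(2-p)\kappa_n}}+8\sqrt{\frac1\pi+\frac4{\kappa_n}}\,\bigg)\sqrt{\pi\delta_*(u)}.
\end{equation}
Since $\inf_n\kappa_n>0$, the claim follows.

\medskip
\noindent 2. By \eqref{explicit}, $\liminf_{p\to2^-}\kappa_{n,p}/(2-p)\ge e\kappa_n/(2\pi)$. For the opposite bound, fix $u\in H^1(\mu)\setminus\M$ and test the inequality with $T_bu$, where
$$
b=\beta e_1,\qquad\beta=\sqrt{\frac2{\pi(2-p)}}.
$$
For every $w$ we have $\partial_1T_bw=T_b(\pi\beta w+\partial_1w)$. Moreover $g_b(y+b)^{p-2}=e^{-1-2y_1/\beta}$. The substitution $x=y+b$ therefore gives
$$
\|\partial_1T_bw\|_p^p=\frac{(\pi\beta)^p}e\int\Big|w+\frac{\partial_1w}{\pi\beta}\Big|^pe^{-2y_1/\beta}d\mu(y).
$$
Take $w=u-g$ with $g\in\M$, and note that $g+\partial_1g/(\pi\beta)\in\M$. Since $T_b$ preserves $\M$ and $\delta_*$, and $(\pi\beta)^2=2\pi/(2-p)$, we obtain
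\begin{equation}\label{test}
\pi\delta_*(u)\ge\kappa_{n,p}\,\frac{2\pi}{2-p}\Big(\frac{D_p}e\Big)^{2/p},\qquad D_p:=\inf_{G\in\M}\int\Big|u+\frac{\partial_1u}{\pi\beta}-G\Big|^pe^{-2y_1/\beta}d\mu.
\end{equation}

We claim that $\liminf_{p\to2^-}D_p\ge\|u-g_u\|_2^2$. We may assume that the lower limit is finite. Choose $p_k\to2$ which realize it, and $G_k\in\M$ which attain $D_{p_k}$ up to $1/k$. The functions $|G_k|$ are nonnegative, convex, and bounded in $L^1$ of every ball. Hence they are uniformly bounded and uniformly Lipschitz on every ball. Each $G_k$ has a constant sign, so a subsequence converges locally uniformly to a continuous function $G$. The identity $G(0)G(x+y)=G(x)G(y)$ passes to the limit and forces $G\in\M$, possibly $G=0$. As $\beta\to\infty$, Fatou's lemma gives $\lim_kD_{p_k}\ge\|u-G\|_2^2$, which proves the claim.

Now \eqref{test} implies
$$
\limsup_{p\to2^-}\frac{\kappa_{n,p}}{2-p}\le\frac e{2\pi}\cdot\frac{\pi\delta_*(u)}{\|u-g_u\|_2^2},
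$$
and we take the infimum over $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{orlicz}]
We start with two estimates for a function $r$ with $0<N(r)\le\frac12$. Put $f_0=|r|$ and $f_1=\Lambda(|r|)$. With $\rho=\|r\|_2<1$,
$$
|r|\sqrt{\pi\ln_+(r^2/\rho^2)}\le f_1+|r|\sqrt{\pi\ln\rho^{-2}},
$$
and the last term has $L^2$ norm $\rho\sqrt{\pi\ln\rho^{-2}}\le C$. Thus \eqref{eik} gives a function $h\ge0$ with
\begin{equation}\label{split}
|\nabla r|\le f_1+h,\qquad\|h\|_2\le C.
\end{equation}

The second estimate is that there are $\varepsilon_j\ge0$, depending on $r$, with $\sum_{j\ge2}\varepsilon_j\le C$ and
\begin{equation}\label{tail}
\mu\big(f_m>e^{\pi y^2/2}\big)\le\varepsilon_j\,y^{2m-1}e^{-\pi y^2},\qquad y\in[j,j+1],\quad j\ge2,\quad m\in\{0,1\}.
\end{equation}
To prove it, let $v=r^\#$, $V=ve^{-\pi x^2/2}$, and
$$
\eta_j=e^{-j}+\sup_{[j,j+2]}V^2,\qquad j\ge1.
$$
Since $\sup_{[j,j+2]}V^2\le C\int_j^{j+2}(V^2+V'^2)dx$, \eqref{V} shows that $\sum_j\eta_j\le C$. It also shows that $V<1$.

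Let $y\in[j,j+1]$, $j\ge1$. The function $v$ is continuous and nondecreasing, and $v(y)<e^{\pi y^2/2}$. So the set $\{v>e^{\pi y^2/2}\}$, if nonempty, is a half-line $(x,\infty)$ with $x>y$ and $V(x)^2=e^{-\pi(x^2-y^2)}$. If $x\le j+2$, then $V(x)^2\le\eta_j$ by definition. If $x>j+2$, then $V(x)^2\le e^{-\pi(2y+1)}\le\eta_j$ as well. Therefore
\begin{equation}\label{tail0}
\mu\big(|r|>e^{\pi y^2/2}\big)\le\frac{e^{-\pi x^2}}{2\pi x}\le\eta_j\,\frac{e^{-\pi y^2}}y.
\end{equation}
Next let $z\in[j,j+1]$, $j\ge2$. Because $\pi(z-1)\le e^{\pi(z-1/2)}$, there is $y\in[z-1,z]$ with
$$
\Lambda\big(e^{\pi y^2/2}\big)=\pi ye^{\pi y^2/2}=e^{\pi z^2/2}.
$$
Then \eqref{tail0} gives
$$
\mu\big(f_1>e^{\pi z^2/2}\big)=\mu\big(|r|>e^{\pi y^2/2}\big)\le\pi^2(\eta_{j-1}+\eta_j)\,ze^{-\pi z^2}.
$$
Hence \eqref{tail} holds with $\varepsilon_j=\pi^2(\eta_{j-1}+\eta_j)$.

\medskip
\noindent 1. Write $a(y)=A(e^{\pi y^2/2})e^{-\pi y^2}$ and assume \eqref{cond}. Since $A(s)/s$ is nondecreasing, $A(t/2)\le\int_0^tA(s)\frac{ds}s\le A(t)$. Using \eqref{tail} and the substitution $s=e^{\pi y^2/2}$, we get
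\begin{align*}
\int A(f_m/2)\,d\mu&\le\int_0^\infty A(s)\,\mu(f_m>s)\frac{ds}s\\
&\le A(e^{2\pi})+\pi\sum_{j\ge2}\varepsilon_j\int_j^{j+1}y^{2m}a(y)\,dy\le C_A.
\end{align*}
By convexity, $\|f_m\|_{L^A}$ is bounded by a constant depending only on $A$.

When $m=1$ we must also bound the function $h$ in \eqref{split}. For $R\ge1$, \eqref{cond} and the monotonicity of $A$ give
$$
\frac{C_A}{R^2}\ge\int_R^{R+1/R}a(y)\,dy\ge e^{-3\pi}\frac{a(R)}R.
$$
So $a$ is bounded on $[1,\infty)$. It follows that $A(t)\le C_A(1+t^2)$ and $\|h\|_{L^A}\le C_A$.

In both cases, homogeneity yields $\|\nabla^mr\|_{L^A}\le C_AN(r)$ for all $r\in H^1(\mu)$. Now \eqref{Nstab} gives the stated estimate, and in particular stability.

Conversely, suppose that $\|\nabla^mu\|_{L^A}$ is stable. This seminorm is admissible, because $A$ has at most polynomial growth and $L^A(\mu)$ embeds in $L^1(\mu)$. Since $N(g_b)=\sqrt2$, Theorem \ref{norm} provides $K\ge1$ such that $\int A(|\nabla^mg_b|/K)d\mu\le1$ for all $b$. For $b=Re_1$, $R\ge1$, this says
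$$
\int_\R A\big(K^{-1}(\pi R)^me^{\pi Rx-\pi R^2/2}\big)e^{-\pi x^2}dx\le1.
$$
For $y\in[R,R+1]$, the argument of $A$ equals $e^{\pi y^2/2}$ at the point
$$
x=\frac{y^2+R^2}{2R}+\frac{\ln K-m\ln(\pi R)}{\pi R}.
$$
There $dx/dy\ge1$, $|x-R|\le3+\ln K$, and
$$
e^{-\pi x^2}=K^{-2}(\pi R)^{2m}e^{-\pi y^2}e^{-\pi(x-R)^2}.
$$
Consequently $R^{2m}\int_R^{R+1}a(y)dy\le K^2e^{\pi(3+\ln K)^2}$, which is \eqref{cond}.

\medskip
\noindent 2. Let $t_j=e^{\pi j^2/2}$ and
$$
A(t)=t^2+\sum_{j\ge1}j\,t_j(t-t_j)_+.
$$
This is a Young function with $t^2\le A(t)\le Ct^2\ln(e+t)$. Since $A(2t_j)/(2t_j)^2\ge j/4$, we have $L^A(\mu)\subsetneq L^2(\mu)$. On the other hand,
$$
a(y)\le1+\sum_{1\le j\le y}je^{-\pi(y^2-j^2)/2}\le1+\sum_{1\le j\le y}je^{-\pi j(y-j)}.
$$
Therefore $\int_R^{R+1}a(y)dy\le1+\sum_{1\le j\le R+1}e^{-(R-j)_+}\le C$.

\medskip
\noindent 3. Let $0<N(r)\le\frac12$. By \eqref{tail}, $\mu(f_m>s)\le Cs^{-2}(\ln s)^{m-1/2}$ for $s\ge e^{2\pi}$. Set
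$$
t=\mu(E),\qquad L=\ln(e/t),\qquad\lambda=e^{2\pi}t^{-1/2}L^{(2m-1)/4}.
$$
As $1\le L\le1/t$, we have $e^{2\pi}t^{-1/4}\le\lambda\le e^{2\pi}t^{-3/4}$, so $\ln\lambda$ is comparable to $L$. Hence
$$
\int_Ef_m\,d\mu\le\lambda t+\int_\lambda^\infty\mu(f_m>s)\,ds\le\lambda t+C\,\frac{L^{m-1/2}}\lambda\le Ct^{1/2}L^{(2m-1)/4}.
$$
For $m=1$ we add $\int_Eh\,d\mu\le Ct^{1/2}$ and use \eqref{split}. Homogeneity and \eqref{Nstab} then give \eqref{sets}.

Finally, let $\sigma<\frac{2m-1}4$ and
$$
X(u)=\sup_{\mu(E)>0}\ \mu(E)^{-1/2}\Big(\ln\frac e{\mu(E)}\Big)^{-\sigma}\int_E|\nabla^mu|\,d\mu.
$$
This seminorm is admissible, since $\|\nabla^mu\|_1\le X(u)\le C_\sigma\|\nabla^mu\|_4$. For $R\ge1$, the measure of $E=\{x_1>R\}$ is comparable to $R^{-1}e^{-\pi R^2}$, and $|\nabla^mg_{Re_1}|\ge R^me^{\pi R^2/2}$ on $E$. Thus
$$
X(g_{Re_1})\ge c_\sigma R^{m-\frac12-2\sigma}\to\infty\qquad\text{as }R\to\infty.
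$$
By Theorem \ref{norm}, $X$ is not stable. So \eqref{sets} fails with the exponent $\sigma$, however the optimizer is chosen.
\end{proof}

\begin{remark}
The results in \cite{I1} measure the distance to the constant $1$, for functions that are normalized and centered:
$$
\|u\|_2=1,\qquad\int xu^2d\mu=0.
$$
Our upper bounds take this form under a second moment bound. Suppose that $u\ge0$ is normalized and centered, and that $\int(\theta\cdot x)^2u^2d\mu\le M^2$ for all unit vectors $\theta$. Then
\begin{equation}\label{centered}
N(u-1)^2\le C(1+M^2)\,\delta_*(u).
\end{equation}
Indeed, write $g_u=cg_b$, where $c=\int ug_b\,d\mu\in[0,1]$, and put $d=\|u-g_b\|_2$. Then $d^2=2-2c\le2\|u-g_u\|_2^2\le C\delta_*(u)$. If $b=|b|\theta$, then
$$
|b|=\int\theta\cdot x\,(g_b-u)(g_b+u)\,d\mu\le d\,(|b|+1+M).
$$
For $d\le\frac12$ this gives $|b|\le2(1+M)d$. Since $\|g_b-1\|_2^2\le\pi|b|^2/2$, we get $\|u-1\|_2\le C(1+M)d$, and this is trivial for $d>\frac12$. Now \eqref{centered} follows from \eqref{roth} with $g=1$. The proofs above bound each norm by $N$, so the upper bounds in Theorems \ref{W1p} and \ref{orlicz} hold for such $u$ with $1$ in place of $g_u$ and $(1+M^2)\delta_*(u)$ in place of $\delta_*(u)$.

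Some assumption of this kind is needed, even in $L^2$. Let $w_\varepsilon=1+\varepsilon g_b$ with $b=\varepsilon^{-2}e_1$. As $\varepsilon\to0$ we have $N(w_\varepsilon-1)=\sqrt2\,\varepsilon\to0$, so $\delta_*(w_\varepsilon)\to0$. The barycenter satisfies
$$
\xi_\varepsilon:=\frac{\int xw_\varepsilon^2d\mu}{\|w_\varepsilon\|_2^2}=\frac{\varepsilon be^{-\pi|b|^2/4}+\varepsilon^2b}{\|w_\varepsilon\|_2^2}\to e_1.
$$
The functions $T_{-\xi_\varepsilon}w_\varepsilon/\|w_\varepsilon\|_2$ are positive, normalized, and centered, and their deficits tend to $0$. Yet they converge in $L^2(\mu)$ to $g_{-e_1}\ne1$. Thus the centered inequality in \cite[Lemma 1.3]{I1} implies \eqref{L2}, as is proved there, but it is not equivalent to \eqref{L2}.
\end{remark}

\end{document}
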